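# Computing Descriptive Patterns of Binary Samples in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern is descriptive of a set of words if its language is a minimal pattern language containing that set. Freydenberger and Reidenbach proved that finding a descriptive terminal-free E-pattern is NP-hard when the alphabet is unbounded, and they asked whether this persists for a fixed alphabet. Our main result is a deterministic algorithm that solves the problem over two letters in quasi-polynomial time, with no restriction on the sample or on the competing patterns. Hence, the binary problem is not NP-hard, unless all of NP can be decided in quasi-polynomial time. In contrast, the canonical inference strategy remains NP-hard over two letters. We replace it by a strategy with quasi-polynomial update time that also outputs only descriptive patterns and generalises every language that the canonical strategy generalises. Under the Exponential Time Hypothesis, no such strategy has polynomial update time. Our main tool is an interleaving of strings that forces their morphic images in the sample to commute.

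*Keywords:* Inductive inference, Descriptive generalisation, Pattern languages, Descriptive patterns, Quasi-polynomial time

## 1. Introduction

A *pattern* is a string of variables, possibly mixed with letters. Its language consists of the words obtained by substituting words for the variables. Angluin [1] proposed to generalise a finite sample by a *descriptive* pattern, i.e., one whose language contains the sample and is minimal with this property. Freydenberger and Reidenbach [6] based a model of inference on this idea and studied it for *terminal-free E-patterns*, which consist of variables only and admit the empty word as a substitute. Their canonical strategy computes a descriptive pattern of all the data read so far, so its usefulness depends on the cost of finding one.

The algorithm in [6] is an exhaustive search. The same paper, addressing a problem of Jiang et al. [8], shows that there is no polynomial-time algorithm unless P = NP. However, the reduction spends a fresh letter on every variable of a hard pattern. Section 6 of [6] therefore asks whether the result survives for a fixed non-unary alphabet, and when the canonical strategy can be computed efficiently.

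In the present paper, we study both questions for two letters. We show that a descriptive pattern of a sample of size $n$ can be computed in time $2^{(\log n)^{O(1)}}$ (Theorem 10). Thus, under the usual assumptions, NP-hardness does not carry over. The canonical strategy, which insists on a shortest descriptive pattern, is nevertheless NP-hard (Theorem 16). Our algorithm yields a quasi-polynomial substitute for it (Theorem 17). We do not decide whether a single descriptive pattern can be found in polynomial time, and we do not settle the case of three or more letters.

Most earlier work on this topic concerns *nonerasing* patterns. Angluin [1] gives a polynomial-time algorithm for patterns with one variable, and shows that finding a longest descriptive pattern is NP-hard. Fernau et al. [5], extending an algorithm of Shinohara, relate the computation of descriptive patterns within a subclass to the membership problem of that subclass. Stephan et al. [14] prove that consistent learners of nonerasing pattern languages are non-uniformly W[1]-hard. The efficient algorithms in this line of research return a pattern that is minimal within a restricted class. Our output is minimal among all terminal-free E-patterns, and we know of no earlier subexponential algorithm for this task.

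Our algorithm never compares its output with other patterns. It interleaves renamed copies of the sample words into one large pattern and then deletes variables. The interleaving is designed so that the necessary membership tests are feasible and every remaining variable meets a criterion for descriptiveness that goes back to Reidenbach [12]. Section 3 presents this criterion, Section 4 develops our combinatorial tool, and Section 5 contains the algorithm. Section 6 deals with inference strategies.

## 2. Definitions

Let $\Sigma:=\{\mathtt a,\mathtt b\}$, let $X$ be an infinite set of variables, and let $\lambda$ be the empty string. The number of occurrences of a symbol $c$ in a string $w$ is $|w|_c$. A *run* is a maximal nonempty factor consisting of copies of one symbol. A *shuffle* of strings is an interleaving that preserves the order within each of them.

We use the following standard facts (see Lothaire [11]). Every nonempty word is a power of a unique primitive word. Two words commute if and only if they are powers of a common word. If $u$ and $v$ do not commute, then every word in $\{u,v\}^*$ has a unique factorisation into $u$ and $v$.

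A *pattern* is a string $\alpha\in X^+$, and
$$L(\alpha):=\{h(\alpha)\mid h:X^*\to\Sigma^*\text{ is a morphism}\}.$$
If $h(\alpha)=w$, then $h$ is a *match* of $\alpha$ to $w$. It *erases* a string if it maps that string to $\lambda$. The *frequency* of a variable $x$ in $\alpha$ is $|\alpha|_x$. For $U\subseteq X$, the string $\alpha[U]$ results from $\alpha$ by deleting all variables outside $U$. We regard matches of $\alpha[U]$ as matches of $\alpha$ that erase these variables.

A pattern $\delta$ *covers* a set $S$ of words if $S\subseteq L(\delta)$. It is *descriptive* of $S$ if, in addition, no pattern $\beta$ satisfies $S\subseteq L(\beta)\subsetneq L(\delta)$. This is $\mathrm{ePAT}_{\mathrm{tf},\Sigma}$-descriptiveness in the terminology of [6].

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$; we omit $\lambda$ because every pattern generates it. The *size* of $S$ is $n:=\max\{2,\sum_{w\in S}|w|\}$. The words of $S$ have at most $n^2$ distinct factors. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$, and ETH stands for the Exponential Time Hypothesis.

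A nonempty string is *$d$-rich* if it is a product of $d$ factors, each of which contains all symbols of the string. We note three properties.

- **(R1)** A nonempty morphic image of a $d$-rich string is $d$-rich.
- **(R2)** A string over two symbols with at least $2d$ runs is $d$-rich.
- **(R3)** A string over two symbols with at least $d^2$ occurrences of $z$ has a $d$-rich factor containing $z$. Indeed, it contains $z^d$, or it has more than $d$ runs of $z$ and (R2) applies.

## 3. Basic Results on Descriptive Patterns

Inclusion of terminal-free E-pattern languages has a syntactic characterisation:

**Theorem 1** (Jiang et al. [9]). *For patterns $\alpha,\beta$, we have $L(\beta)\subseteq L(\alpha)$ if and only if $\phi(\alpha)=\beta$ for some morphism $\phi:X^*\to X^*$.*

A variable $x$ of $\alpha$ is *private* in a match $h$ if some letter occurs exactly once in $h(x)$ and in the image of no other variable of $\alpha$. A word $w\in L(\alpha)$ *anchors* $x$ if $x$ is private in every match of $\alpha$ to $w$. The next lemma is essentially one direction of Reidenbach's characterisation of telltales [12].

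**Lemma 2.** *If $\delta$ covers $S$ and every variable of $\delta$ is anchored by a word of $S$, then $\delta$ is descriptive of $S$.*

*Proof.* Let $S\subseteq L(\beta)\subseteq L(\delta)$ and $\phi(\delta)=\beta$. For a variable $x$ of $\delta$, choose a word $w\in S$ that anchors it and a match $g$ of $\beta$ to $w$. Since $x$ is private in $g\circ\phi$, some variable $x'$ occurs exactly once in $\phi(x)$ and in the $\phi$-image of no other variable of $\delta$. The morphism that maps each $x'$ to $x$ and erases all other variables maps $\beta$ to $\delta$. Hence, $L(\beta)=L(\delta)$. □

It is not enough that every variable is needed for covering the sample:

**Example 3.** Let $S:=\{\mathtt a^2,\mathtt a^4\mathtt b^8\}$. Concatenating renamed copies of the two words gives $x^2z^4y^8$. After deleting $y$, the pattern $x^2z^4$ still covers $S$, and no further variable can be deleted. It is not descriptive, since $S\subseteq L(x^2y^8)\subsetneq L(x^2z^4)$. Here, the variable $z$, which was introduced for the rarer letter of the second word, has taken over the more frequent letter.

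To control this effect, we use the additive monoid $\Gamma$ generated by the numbers $|w|_c$ with $w\in S$ and $c\in\Sigma$. A nonzero element of $\Gamma$ is *composite* if it is a sum of two nonzero elements, and an *atom* otherwise. The atoms generate $\Gamma$, and each of them is one of the numbers $|w|_c$. A letter $c$ occurring in $w\in S$ is *atomic* or *composite* (in $w$) according to $|w|_c$. We apply the same terms to variables according to their frequencies.

**Lemma 4.** *Let all frequencies of $\alpha$ be in $\Gamma$, let $h$ be a match of $\alpha$ to $w\in S$, and let the letter $c$ occur in $h(x)$ for a variable $x$ of $\alpha$.*

1. *We have $|\alpha|_x\le |w|_c$. In the case of equality, $c$ occurs once in $h(x)$ and in no other image, so $x$ is private.*
2. *If $c$ is atomic, then equality holds.*
3. *If $x$ is composite, then $c$ is composite.*

*Proof.* All statements follow from $|w|_c=\sum_y|\alpha|_y\,|h(y)|_c$, which implies $|w|_c-|\alpha|_x\in\Gamma$. □

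## 4. Separating Shuffles

In this section, we interleave strings so that they can cooperate in generating a factor of the sample only in a trivial manner.

**Definition 5.** Let $\pi_1,\dots,\pi_m$ be patterns with pairwise disjoint sets of variables, and let $\zeta$ be a shuffle of them. A morphism $h$ is *tame* on $\zeta$ if it erases all but at most one of the $\pi_k$, or if it maps all variables of $\zeta$ to powers of one word. We call $\zeta$ *separating* for $S$ if every $h$ that maps $\zeta$ to a factor of a word of $S$ is tame on $\zeta$.

**Theorem 6.** *There are an efficiently computable $d=d(n)=(\log n)^{O(1)}$ and a polynomial-time algorithm with the following property. Given a sample $S$ of size $n$ and at most $2n$ many $d$-rich patterns over pairwise disjoint sets of at most two variables, it computes a shuffle of these patterns that is separating for $S$.*

The patterns may be far too short for each of them to be placed next to each of the others. We therefore test them in groups.

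### 4.1. Basic Tools

Our first tool is a form of the bounded delay of two-element codes (cf. Choffrut and Karhumäki [4]).

**Lemma 7.** *Let $u,v$ be words that do not commute. There are distinct words $\mu_u,\mu_v$ of the same length, at most $|uv|$, such that every infinite word in $u\{u,v\}^\omega$ begins with $\mu_u$, and every infinite word in $v\{u,v\}^\omega$ begins with $\mu_v$.*

*Proof.* If neither word is a prefix of the other, take their prefixes of length $\min\{|u|,|v|\}$. Otherwise, assume $v=uv'$. Then $u$ and $v'$ do not commute, and induction on $|uv|$ provides words $\mu'_u,\mu'_{v'}$ for this pair. Since $\{u,v\}^\omega\subseteq u\{u,v'\}^\omega$, we can take $\mu_u:=u\mu'_u$ and $\mu_v:=u\mu'_{v'}$. □

If $u,v$ are the images of the two variables of a pattern, we call $\mu_u,\mu_v$ the *markers* of these variables.

Our second tool is the following consequence of the explicit dispersers with logarithmic seed length and logarithmic entropy loss.

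**Theorem 8** (Ta-Shma, Umans and Zuckerman [15]). *There is a bound $D=\nu^{O(1)}$ such that, for every power of two $K\le2^\nu$, one can construct in time $2^{O(\nu)}$ a bipartite graph with the following properties. It has $2^\nu$ left vertices, each of degree at most $D$. Its set $W_K$ of right vertices has size at least $K/D$. Every set of at least $K$ left vertices has at least $\frac34|W_K|$ neighbours.*

We use it in the manner of Indyk's construction of selectors [7]. A *dyadic interval* is a set obtained from $\{1,\dots,2^\nu\}$ by repeated halving.

**Lemma 9.** *In time $2^{O(\nu)}$, one can assign to every dyadic interval $I$ with $|I|\ge2$ a list of subsets of $I$, called its groups, such that:*

1. *Every number belongs to at most $t=\nu^{O(1)}$ groups in total.*
2. *If $A,B$ are nonempty subsets of different halves of $I$ and $|A|\le|B|$, then some group $H$ of $I$ satisfies $|H\cap A|=1$ and $H\cap B\neq\emptyset$.*

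*Proof.* We specify a group of $I$ by a half $I'$ of $I$, a power of two $K\le 2^\nu$, a vertex $\omega\in W_K$, one of the first $4D^2\nu$ primes $\rho$, and a residue $r$ modulo $\rho$. The group consists of the neighbours of $\omega$ in $I\setminus I'$, together with those neighbours in $I'$ that are congruent to $r$. The first statement is immediate.

For the second, let $A\subseteq I'$ and $K\le|A|<2K$. At least half of the vertices of $W_K$ have neighbours in both $A$ and $B$. Fewer than $2KD\le2D^2|W_K|$ edges leave $A$. Hence, one of these vertices, say $\omega$, has fewer than $4D^2$ neighbours in $A$. Let $k$ be one of them. The differences between $k$ and the others have fewer than $4D^2\nu$ prime divisors altogether. We choose a prime $\rho$ dividing none of these differences, and $r\equiv k$. □

### 4.2. The Construction

*Proof of Theorem 6.* Let the patterns be $\pi_1,\dots,\pi_m$. We apply Lemma 9 with $\nu:=\lceil\log_2 2n\rceil$ and ignore all indices above $m$. Let $R$ be minimal with $2^R>6n^{12}$, and let $d:=16tR$.

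Each $\pi_k$ has a first and a second variable, which may coincide. For every group $H$ of an interval $I$ and every $(i,j)\in\{1,2\}^2$, we introduce a *test*. In this test, the *marked variable* of $\pi_k$, $k\in H$, is its $i$th variable if $k$ is in the left half of $I$, and its $j$th variable otherwise. We fix an order of all tests.

Next, we cut each $\pi_k$ into a prefix followed by *chunks*, with $2R$ consecutive chunks for each of its at most $4t$ tests. Each chunk is to begin with the marked variable of its test and to contain all variables of $\pi_k$. This is possible by richness: the $i$th chunk starts inside the $(2i-1)$th of the $d$ factors, and the last chunk extends to the end of $\pi_k$.

The shuffle $\zeta$ consists of all the prefixes, followed by all the tests. A test consists of $R$ *rounds*, each governed by one bit. A round takes the next two chunks $\alpha_k,\beta_k$ of every $\pi_k$, $k\in H$, and arranges them as
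$$\prod_{k\in H}\alpha_k\beta_k\quad\text{(bit 0)}\qquad\text{or}\qquad\prod_{k\in H}\alpha_k\cdot\prod_{k\in H}\beta_k\quad\text{(bit 1)},$$
with all products in increasing order of $k$. It remains to choose the bits.

A morphism $h$ *violates* a test with group $H$ if it maps the test to a factor $W$ of a sample word and one of the following conditions holds.

- **(V1)** There are $k\in H$ and a primitive word $u$ such that the variables of all $\pi_j$, $j\in H\setminus\{k\}$, are mapped into $u^*$ and are not all erased. Moreover, either
  - (a) the variables of $\pi_k$ are mapped into $v^*$ for a primitive $v\ne u$ and are not all erased, or
  - (b) their images do not commute, and the marker $\mu$ of the marked variable is not a prefix of $u^\omega$.
- **(V2)** Exactly two of the $\pi_k$, $k\in H$, are not erased. Each of them has two variables with non-commuting images, and neither of the markers of the two marked variables is a prefix of the other.

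The *record* of a violation consists of $W$, the one or two distinguished indices, the images of the variables of these patterns and, in case (V1), the word $u$. All of these words are factors of sample words. Hence, a test has at most $2n^9+4n^{12}\le6n^{12}$ possible records.

*Claim. The record of a violation determines all bits of the test, and they can be computed from it in polynomial time.*

*Proof (Claim).* In case (V1), the record determines the images $c_1,\dots,c_{2R}$ of the chunks of $\pi_k$, and
$$W=u^{g_0}c_1u^{g_1}c_2\cdots c_{2R}u^{g_{2R}}.$$
The bit of round $r$ is 1 if and only if $g_{2r-1}>0$, since bit 1 places a chunk of every other pattern of the group between the two chunks of $\pi_k$.

In case (a), all $c_i$ are in $v^+$, and the unique factorisation of $W$ over $\{u,v\}$ yields the exponents. In case (b), every $c_i$ begins with $\mu$, because every chunk begins with the marked variable and contains both variables. No word has two prefixes $u^g\mu$ and $u^{g'}\mu$ with $g<g'$, as $\mu$ would then be a prefix of $u^{g'-g}\mu$ and hence of $u^\omega$. Thus, $g_0,g_1,\dots$ can be read off from left to right.

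In case (V2), let $k<k'$ be the two indices. The image of a round is $h(\alpha_k\beta_k\alpha_{k'}\beta_{k'})$ or $h(\alpha_k\alpha_{k'}\beta_k\beta_{k'})$. These words have the same length, so the position of each round in $W$ is known. They are different, since otherwise $h(\beta_k)^\omega=h(\alpha_{k'})^\omega$ would begin with both markers. □ (Claim)

For every test, we decode all possible records and choose a string of $R$ bits that results from none of them. Then no morphism violates any test.

Now let $h(\zeta)$ be a factor of a sample word. Call a dyadic interval *good* if at most one of its patterns is not erased, or if all variables of its patterns are mapped to powers of one word. We have to show that the full interval is good. Otherwise, let $I$ be a minimal interval that is not good. Both halves of $I$ are good, so each contains a pattern that is not erased. Let $A$ and $B$ be the sets of indices of these patterns in the two halves, with $|A|\le|B|$. Choose a group $H$ of $I$ with $H\cap A=\{k\}$ and $H\cap B\ne\emptyset$.

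First, suppose that all variables belonging to $B$ are mapped into $u^*$ for a primitive $u$. If this also held for the variables of $\pi_k$, then it would hold for all of $A$, because the half containing $A$ is good. Then $I$ would be good. Hence, either (V1a) holds, or the two variables of $\pi_k$ have non-commuting images. In the latter case, at most one of their markers is a prefix of $u^\omega$, and (V1b) holds for one of the four tests of $H$.

Second, suppose that there is no such $u$. Then $|B|=1$, and so $|A|=1$. If the images of the variables of $\pi_k$ commute, we exchange $A$ and $B$ and argue as before. Otherwise, both patterns have markers. Fix a marker of maximum length among the four. The other pattern has a marker that is not a prefix of it, so (V2) holds for one of the four tests.

In each case a test is violated, which is a contradiction. □

## 5. Computing Descriptive Patterns

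We now state our main result.

**Theorem 10.** *There is a deterministic algorithm that, given a sample $S\subseteq\{\mathtt a,\mathtt b\}^+$ of size $n$, computes a descriptive pattern of $S$ in time $2^{(\log n)^{O(1)}}$.*

**Corollary 11.** *If computing descriptive patterns of binary samples is NP-hard under polynomial-time Turing reductions, then every problem in NP can be decided in quasi-polynomial time, and ETH fails.*

The proof has three parts. We first build a *core* whose frequencies are the atoms of $\Gamma$. We then insert copies of the sample words in such a way that the core can simulate every variable that might behave like $z$ in Example 3. Finally, we delete variables in a suitable order. Throughout, $d$ is the number from Theorem 6, *rich* means $d$-rich, and $e:=d^2$.

### 5.1. The Core

We fix the following sequence of *slots*:
$$s_0,\quad s_{1,1},\dots,s_{1,2e},o_1,\quad s_{2,1},\dots,s_{2,2e},o_2,\quad\dots,\quad s_{2e,1},\dots,s_{2e,2e},o_{2e}.$$
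The slots $o_k$ are *open*, and the others are *closed*. The closed slots are partitioned into *families*, each with one *master*. Family 0 consists of its master $s_0$. For $1\le j\le2e$, family $j$ consists of all $s_{k,j}$, and its master is $s_{j,j}$.

A *profile* is a function $p$ from slots to natural numbers whose *weight* $\sum_sp(s)$ is an atom, and which is of one of two kinds:

- a *closed* profile vanishes outside one family and is at least $e$ on its master;
- an *open* profile vanishes on all closed slots and is less than $e$ everywhere.

We order the profiles lexicographically and associate a variable $x_p$ with each. For a set $C$ of profiles, let
$$\kappa_C:=\prod_{s}\ \prod_{p\in C}x_p^{\,p(s)}.$$

**Definition 12.** Let $w\in S$ have an atomic letter. A set $C$ of profiles *serves* $w$ if one of the following conditions holds.

- **(S1)** All letters of $w$ are atomic, and $w$ is a morphic image of $\kappa_C$.
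- **(S2)** The word $w$ has an atomic letter $c$ and a composite letter, and $C$ contains an open profile of weight $|w|_c$.
- **(S3)** There are a family with slots $\sigma_1,\dots,\sigma_r$, listed from left to right, and a factorisation $w=q_0m_1q_1\cdots m_rq_r$ with the following properties. The factor $m_i$ that belongs to the master is rich and contains every letter of $m_1\cdots m_r$. No $q_i$ contains an atomic letter. For every atomic letter $c$, the function $\sigma_i\mapsto|m_i|_c$, extended by zero, is in $C$.

If $C$ serves $w$, then so does every superset of $C$.

**Lemma 13.** *In quasi-polynomial time, one can compute a set $C$ of at most $n$ profiles that serves every word of $S$ with an atomic letter and is inclusion-minimal with this property. Every atom is the weight of a profile in $C$.*

*Proof.* We start with one profile for each $w\in S$ and each atomic letter $c$ of $w$. If $w$ has at least $2e$ runs, this profile has the value $|w|_c\ge e$ on $s_0$, and (S3) holds by (R2).

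Otherwise, suppose first that some run of $c$, say the $j$th run of $w$, has length at least $e$. Whenever the $k$th run of $w$ is a run of $c$, we assign its length to $s_{k,j}$. If there is no such long run, we assign these lengths to the slots $o_k$. When all letters of $w$ are atomic, (S1) holds. When one is composite, (S3) or (S2) holds, depending on whether the profile is closed or open.

We now delete profiles as long as all words remain served. Condition (S3) can be tested by trying $n^{O(e)}$ factorisations. Condition (S1) can be tested in polynomial time, since Lemma 4 shows that a match erases all but at most two variables.

Finally, every atom equals $|w|_c$ for some served word $w$. Each of the three conditions provides a profile of this weight; for (S1), this follows from Lemma 4. □

We fix this set $C$ and call the $x_p$, $p\in C$, the *core variables*. For each weight of an open profile in $C$, we choose one such profile as the *leader*. Let $C'$ consist of the leaders and the closed profiles in $C$. The weights of the profiles in $C'$ generate $\Gamma$.

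A *port* is a closed slot, or a single occurrence in $\kappa_C$ of the variable of a leader. The ports are ordered from left to right. Since open profiles have weight less than $2e^2$, there are $O(e^4)$ ports. For $p\in C'$, let $p(P)$ be the number of occurrences of $x_p$ in the port $P$. All occurrences of these variables lie in ports.

### 5.2. Inserting the Sample

The pattern $\kappa_C$ generates the unary words of $S$, since its frequencies generate $\Gamma$. It also generates the words that satisfy (S1). Let $S'$ be the set of remaining words.

Let $w\in S'$. If $w$ has a composite letter, its *key letter* is a composite letter with the largest number of occurrences, and this number is the *level* of $w$. Otherwise, the key letter is arbitrary and the level is 0. The other letter is the *side letter*, and its number of occurrences is the *side count* of $w$. We rename the two letters to a new *key variable* $y_w$ and a new *side variable* $z_w$, and we indicate this renaming by a tilde. These variables inherit the level of $w$.

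For every port $P$, we define three strings $\ell_w(P),m_w(P),r_w(P)$. They are empty unless stated otherwise. There are three types of words.

*Type A: both letters are composite.* Write the side count as $\sum_{p\in C'}c_{w,p}\cdot\mathrm{weight}(p)$ with natural numbers $c_{w,p}$, which dynamic programming finds in polynomial time. Factorise $\tilde w=\prod_Pw_P$ so that $w_P$ contains exactly $\sum_pc_{w,p}\,p(P)$ occurrences of $z_w$ and is empty if this number is 0. If $P$ is a master and $w_P\ne\lambda$, then the number is at least $e$. By (R3), we can then write $w_P=\ell_w(P)\,m_w(P)\,r_w(P)$, where $m_w(P)$ is rich and contains $z_w$. For every other port, let $r_w(P):=w_P$.

*Type B: (S2) holds.* Write $w=q_0cq_1\cdots cq_F$, where $c$ is the atomic letter and $F=|w|_c$. Let $P_1,\dots,P_F$ be the ports of the leader of weight $F$. Put $\ell_w(P_1):=\tilde q_0$ and $r_w(P_i):=\tilde q_i$. The variable $z_w$ is not used.

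*Type C: all other words.* These satisfy (S3). In the notation of that condition, put $\ell_w(\sigma_1):=\tilde q_0$, $m_w(\sigma_i):=\tilde m_i$ and $r_w(\sigma_i):=\tilde q_i$. The variable of an atomic letter is distributed according to some closed profile $p\in C$. We call it a *twin* of $x_p$ and say that it has profile $p$. If $z_w$ has profile $p$, we set $c_{w,p}:=1$ and $c_{w,p'}:=0$ for $p'\ne p$.

List $S'$ as $w_1,\dots,w_k$ in order of non-decreasing level. The pattern $\Omega$ results from $\kappa_C$ by replacing the content of every port $P$ with
$$\ell_{w_1}(P)\cdots\ell_{w_k}(P)\ \ M(P)\ \ r_{w_k}(P)\cdots r_{w_1}(P).$$
Thus, higher levels are closer to the *centre* $M(P)$. If $P$ is an occurrence of a leader's variable, its centre is that variable. If $P$ is a closed slot, its centre is composed of the nonempty strings among the $x_p^{p(P)}$ and the $m_{w_i}(P)$, which we call its *pieces*. For a master, all pieces are rich and there are at most $2n$ of them, so we take a separating shuffle from Theorem 6. For any other closed slot, we concatenate the pieces in the order just given.

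The construction has the following properties.

- **(P1)** All frequencies of $\Omega$ are in $\Gamma$. The atomic variables are exactly the core variables and the twins. A key variable of level $G>0$ is composite and has frequency $G$.
- **(P2)** Every $w\in S'$ has a match that erases everything except for core variables, $y_w$ and $z_w$.
- **(P3)** Every variable in the centre of a closed slot also occurs in the centre of the corresponding master.
- **(P4)** A twin of $x_p$ occurs only in centres, and it occurs $p(P)$ times in $M(P)$.

The next lemma is the reason for this arrangement. It says that side variables of high levels contribute nothing without the key variables.

**Lemma 14.** *Let $G>0$, and let $h$ be a match of $\Omega$ to a word of $S$ that erases all key variables of level at least $G$. Then there is a match $h'$ to the same word that erases all key and side variables of level at least $G$ and agrees with $h$ on those of smaller level.*

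*Proof.* Let $Z$ be the set of words of type A or C whose level is at least $G$. We let $h'$ erase all $z_v$, $v\in Z$, and define
$$h'(x_p):=h(x_p)\prod_{v\in Z}h(z_v)^{c_{v,p}}\qquad(p\in C'),$$
where the product follows the order $w_k,\dots,w_1$. All other images are unchanged.

Let $E(P)$ be the factor of $\Omega$ that consists of $M(P)$ and the adjacent strings $\ell_v(P),r_v(P)$ of level at least $G$. The modified variables occur only in these factors, so it suffices to prove $h'(E(P))=h(E(P))$. For $v\in Z$, the variable $z_v$ occurs $\sum_pc_{v,p}\,p(P)$ times in $E(P)$. Hence, the two words have the same length. If $P$ belongs to a leader $p$, then both words equal the displayed product.

Now let $P$ be a closed slot. Let $Z'$ consist of those $v\in Z$ with $c_{v,p}>0$ for some profile $p$ of its family. If $h$ erases all $z_v$, $v\in Z'$, then $h$ and $h'$ agree on the variables of $E(P)$.

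Otherwise, we use that every $z_v$, $v\in Z'$, occurs in the centre of the master, on which $h$ is tame. If only one piece of this centre is not erased, then it belongs to some $v\in Z'$. As $y_v$ is erased, only one variable of the centre is not erased. So, under either alternative of tameness, all variables of this centre are mapped into $u^*$ for one word $u$. By (P3), both $h(E(P))$ and $h'(E(P))$ are then in $u^*$. Having the same length, they are equal. □

A set $U$ of variables *covers* a word if this word is a morphic image of $\Omega[U]$. Although the separating shuffles are highly entangled, we can test this by dynamic programming, as for patterns of small width (cf. Reidenbach and Schmid [13]).

**Lemma 15.** *Given $U$ and $w\in S$, one can decide in time $n^{O(e^4)}$ whether $U$ covers $w$.*

*Proof.* Let $\Omega^\circ$ be defined like $\Omega$, except that the pieces of the masters are also concatenated. If $h$ is tame on the centres of all masters, then $h(\Omega)=h(\Omega^\circ)$. Every match of $\Omega$ to $w$ has this property. We may therefore search for a match of $\Omega^\circ$ that has it.

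For every master, we guess either the only piece that may have a nonempty image, or a factor $u$ of $w$ such that all variables of its centre are mapped into $u^*$. There are $n^{O(e)}$ combinations. Each of them, together with $U$, restricts the images of the variables individually.

A *unit* is a core variable, or the set of at most two variables of a word $w_i$. We order the units by listing the core variables first and then $w_1,\dots,w_k$. Cut $\Omega^\circ$ at the boundaries of all slots and of the left, central and right part of every port. This gives $O(e^4)$ segments. Each is a product of one, possibly empty, string per unit, in increasing or in decreasing order of the units.

We guess the corresponding factorisation of $w$ and process the units in increasing order. A state records how many letters of each factor have been matched, counted from the left for an increasing segment and from the right for a decreasing one. A transition chooses admissible images for the variables of the next unit, in at most $n^4$ ways, and checks them against all factors. We accept if all factors can be matched completely. The numbers of guesses and states are $n^{O(e^4)}$. □

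### 5.3. Selecting the Variables

Suppose that $U$ covers all words of a set $T$, and let $Y\subseteq U$. To *prune $Y$ for $T$* means to go through $Y$ once, removing a variable from $U$ whenever the rest still covers $T$. Afterwards, every remaining $\xi\in Y$ has a *witness*: a word of $T$ that is not covered by $U\setminus\{\xi\}$.

**Procedure SELECT**

1. Let $U$ be the set of core variables.
2. Add all variables of level 0, and prune them for the words of level 0.
3. For every positive level $G$, in increasing order:
   - (a) Add all key variables of level $G$.
   - (b) For every side count $F$, in increasing order, add the side variables used by the words of level $G$ and side count $F$, and prune them for these words.
   - (c) Prune the key variables of level $G$ for all words of level $G$.
4. Remove every core variable that has a twin in $U$. Output $\delta:=\Omega[U]$.

*Proof of Theorem 10.* The running time follows from Theorem 6 and Lemmas 13 and 15. By Lemma 2, the following three claims establish correctness.

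*Claim 1. The pattern $\delta$ covers $S$.*

*Proof (Claim 1).* By (P2), every word is covered once its variables have been added. Steps 2 and 3 never destroy this. For Step 4, let $\xi\in U$ be a twin of $x_p$, and let $h$ be a match to a sample word with $h(x_p)\ne\lambda$. The variable $x_p$ forms a piece of its master on its own. By tameness and (P3), all variables in the centres of its family are therefore mapped to powers of one word. By (P4), mapping $\xi$ to $h(\xi)h(x_p)$ and erasing $x_p$ does not change the image of $\Omega$. We repeat this for each removed variable. □ (Claim 1)

*Claim 2. Every key variable and every side variable of $\delta$ is anchored.*

*Proof (Claim 2).* Let $\xi$ be such a variable, of level $G$. Let $U^*$ be the value of $U$ directly after the pruning in which $\xi$ was examined, and let $w$ be its witness. Consider any match $h$ of $\delta$ to $w$.

The word $w$ has no composite letter with more than $G$ occurrences. By Lemma 4 and (P1), $h$ erases all key variables of level above $G$. Lemma 14, applied to $G+1$, gives a match $h'$ that erases all variables of level above $G$ and agrees with $h$ on the other key and side variables.

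Suppose that $G=0$ or that $\xi$ is a key variable. Then $h'$ erases everything outside $U^*$, so $h(\xi)=h'(\xi)\ne\lambda$ by the choice of $w$. If $G=0$, then $h(\xi)$ contains an atomic letter. If $G>0$, then it contains a composite letter with at least $G$, and hence exactly $G$, occurrences in $w$. In both cases, $\xi$ is private in $h$ by Lemma 4.

Now let $G>0$, and let $\xi$ be a side variable of frequency $F$. Then $w$ has side count $F$. If $h$ erased all key variables of level $G$, then Lemma 14, applied to $G$, would show that $U^*\setminus\{\xi\}$ covers $w$. So some key variable $y$ of level $G$ satisfies $h(y)=h'(y)\ne\lambda$. By Lemma 4, in both matches $y$ alone produces a letter with exactly $G$ occurrences. The other letter $c$ has $F$ occurrences, and all variables other than $y$ are mapped into $c^*$.

Consequently, $h'$ erases all side variables of frequency above $F$, and so it erases everything outside $U^*$. It follows that $h(\xi)=h'(\xi)\ne\lambda$. This image contains $c$, and $\xi$ is private in $h$ by Lemma 4. □ (Claim 2)

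*Claim 3. Every core variable of $\delta$ is anchored.*

*Proof (Claim 3).* Let $x_p$ occur in $\delta$. By minimality of $C$, some $w\in S$ with an atomic letter is not served by $C\setminus\{p\}$. Let $h$ be a match of $\delta$ to $w$. By Lemma 4, each atomic letter $c$ of $w$ is produced by a single variable $\xi_c$, which is private and atomic. By (P1), it is a core variable or a twin. Let $p_c$ be its profile.

We show that the profiles $p_c$ serve $w$. This proves the claim: one of them must then equal $p$, and $x_p$ has no twin in $\delta$.

Suppose that $w$ has an atomic letter $c$ and a composite letter. If $p_c$ is open, then (S2) holds. If it is closed, then $h$ erases all pieces of its master except the one containing $\xi_c$. Otherwise, by tameness, a second variable would have a nonempty image commuting with $h(\xi_c)$, and this image would contain $c$. By (R1), the centre of the master thus has a rich image. We take the images of the centres of this family as the factors $m_i$. Then (S3) follows from (P3) and (P4).

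Suppose that all letters of $w$ are atomic. Then only the variables $\xi_c$ are not erased. If they are two distinct variables with profiles in the same family, then their images are $\mathtt a$ and $\mathtt b$. By tameness, they belong to the same piece of the master, and (S3) follows as before. In all other cases, no closed slot has a centre containing two distinct variables that are not erased. Replacing each $\xi_c$ by $x_{p_c}$ then yields (S1). □ (Claim 3)

This completes the proof of Theorem 10. □

## 6. Efficient Descriptive Generalisation

We recall the model of [6]. A *strategy* reads an enumeration of a language $L$ and outputs a pattern after each word. It *generalises* $L$ if, on every enumeration of $L$, its outputs converge to a descriptive pattern of $L$. Its *update time* is measured in the length $N$ of the input read so far, including separators. We call a strategy *faithful* if each output is descriptive of the words read so far, provided that one of them is nonempty.

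The faithful strategy Canon outputs the length-lexicographically least descriptive pattern. By Theorem 25 of [6], it generalises $L$ if and only if $L$ has a *telling set*, i.e., a finite subset that has a descriptive pattern in common with $L$. The class of these languages is $\mathcal{TSL}_\Sigma$.

We first show that Canon does not benefit from the small alphabet.

**Theorem 16.** *Computing a shortest descriptive pattern of a binary sample is NP-hard. In particular, so is computing Canon.*

*Proof.* We begin by observing that all frequencies of a descriptive pattern $\delta$ are in $\Gamma$. Choose a match $h_w$ for each $w\in S$, and rename its letters to variables, using disjoint sets for different words. Let $\phi(x)$ be the concatenation of the renamed words $h_w(x)$. Then $\phi(\delta)$ covers $S$, and its frequencies are numbers $|w|_c$. Descriptiveness and Theorem 1 show that $\delta$ is a morphic image of $\phi(\delta)$, which proves the observation.

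We reduce from Vertex Cover [10]. Consider a graph on $\{1,\dots,k\}$ without isolated vertices, and let $\tau$ be the size of a minimum vertex cover. Put $Q:=2k^2+1$ and $f_i:=Q+i$. For each edge $\{i,j\}$, the sample contains $\mathtt a^{f_i}\mathtt b^{f_j}$ and $\mathtt a^{f_j}\mathtt b^{f_i}$. All $f_i$ are atoms.

By Lemma 4, for each edge $\{i,j\}$ a descriptive pattern has a variable of frequency $f_i$ entirely to the left of one of frequency $f_j$, and vice versa. Hence, the vertices $i$ with at least two variables of frequency $f_i$ form a vertex cover. The pattern therefore has length at least $(k+\tau)Q$.

Conversely, for a minimum vertex cover $V$, the pattern
$$\prod_{i\in V}x_i^{f_i}\ \prod_{j\notin V}y_j^{f_j}\ \prod_{i\in V}z_i^{f_i}$$
covers the sample. Each $y_j$ is the only variable of its frequency and is thus anchored. Each $i\in V$ has a neighbour outside $V$, and the two words of this edge anchor $x_i$ and $z_i$. So the pattern is descriptive. Its length is at most $(k+\tau)(Q+k)<(k+\tau+1)Q$. Hence, the length of a shortest descriptive pattern determines $\tau$. □

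The two guarantees of Canon can nevertheless be obtained at a much lower cost.

**Theorem 17.** *There is a faithful strategy with quasi-polynomial update time that generalises every language in $\mathcal{TSL}_\Sigma$.*

*Proof.* We consider only patterns whose variables first appear in the order $x_1,x_2,\dots$. Let $S$ be the set of nonempty words read so far; while $S=\emptyset$, output $x_1$. Let $l:=\lfloor\log_2\log_2(N+4)\rfloor$. A *candidate* is a pattern of length at most $l$ that covers $S$ and is descriptive of some sample $T\subseteq S$ of size at most $l$. If there is a candidate, the strategy outputs the length-lexicographically least one. Otherwise, it applies Theorem 10.

Descriptiveness for $T$ can be checked by Theorem 1 and a search through the patterns of length at most $l$. Longer competitors can be ignored: fix a match to each word of $T$ and delete the variables erased by all of these matches. Covering $S$ can be checked in time $N^{O(l)}$. Thus, the update time is quasi-polynomial. A pattern that is descriptive of a set is descriptive of every superset that it covers, so the strategy is faithful.

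For $L\in\mathcal{TSL}_\Sigma$, let $\delta$ be the least pattern that covers $L$ and is descriptive of a sample contained in $L$. It is descriptive of $L$, and from some point on it is always a candidate. Each of the finitely many smaller patterns is never a candidate, or eventually fails to cover $S$. Hence, the strategy converges to $\delta$. □

Finally, some superpolynomial cost is unavoidable for such strategies. This is the terminal-free erasing counterpart of the result of Stephan et al. [14].

**Proposition 18.** *Under ETH, no faithful strategy with polynomial update time generalises every language in $\mathcal{TSL}_\Sigma$.*

*Proof.* For a fixed $k$, let
$$\alpha_0:=\prod_{1\le i\le j\le k}z_{ij}\,y^2x_i\,y\,x_j\,y^2z'_{ij}\,y^3,\qquad\alpha:=y^5\alpha_0\alpha_0.$$
Only $y$ has odd frequency, so $\mathtt b^{|\alpha|_y}$ anchors $y$. For any other variable $\xi$, map $y$ to $\mathtt b$ and $\xi$ to $\mathtt a$, and erase the rest. By parity and $|\alpha|_y>|\alpha|_\xi$, every match to the resulting word maps $y$ to $\mathtt b$ and the other variables into $\mathtt a^*$. No two of those are adjacent, so the match is unique and $\xi$ is anchored. By Lemma 2, $L(\alpha)$ has a telling set.

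Given a simple graph on $\{1,\dots,m\}$, let
$$E_{ij}:=\mathtt a\Big(\prod_{(u,v)}\mathtt{bb}\,\mathtt a^u\,\mathtt b\,\mathtt a^v\Big)\mathtt{bba}.$$
The product ranges over all pairs $(u,u)$ if $i=j$, and over all adjacent pairs if $i<j$. Put $w_0:=\prod_{i\le j}E_{ij}\mathtt b^3$ and $w:=\mathtt b^5w_0w_0$.

A $k$-clique clearly yields a match of $\alpha$ to $w$. Conversely, let $h$ be a match. Parity shows that $h(y)\ne\lambda$. Since $\mathtt b^5$ occurs in $w$ only once, as a prefix, $h(y)=\mathtt b$. Hence $h(\alpha_0)=w_0$, and counting the factors $\mathtt b^3$ shows that $\mathtt{bb}\,h(x_i)\,\mathtt b\,h(x_j)\,\mathtt{bb}$ is a factor of $E_{ij}$. As $E_{ii}$ contains no $\mathtt b^3$, the word $h(x_i)$ begins with a run $\mathtt a^u$. Exactly two runs of this length are enclosed by $\mathtt b$'s in $E_{ii}$, and they are consecutive. Thus, $h(x_i)=\mathtt a^u$. The factors for $i<j$ show that these exponents form a $k$-clique.

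A strategy that generalises $L(\alpha)$ has a locking sequence (Blum and Blum [2]). This is a finite sequence of words of $L(\alpha)$ on which it outputs a pattern for $L(\alpha)$, and after which no words of $L(\alpha)$ change its output. If the strategy is faithful, appending $w$ leaves the output unchanged if and only if $w\in L(\alpha)$.

For fixed $k$, the locking sequence is a constant and $|w|=O(m^3)$. Polynomial update time would thus allow us to detect $k$-cliques in time $O(m^c)$, with $c$ independent of $k$. By the standard reduction from satisfiability (see Chen et al. [3]), this contradicts ETH for sufficiently large $k$. □

## 7. Conclusion and Further Directions

We have shown that descriptive terminal-free E-patterns of binary samples can be computed in quasi-polynomial time. Under ETH, the problem is therefore not NP-hard, whereas it is NP-hard if the alphabet is unbounded or a shortest pattern is required. Under the same hypothesis, faithful generalisation of $\mathcal{TSL}_\Sigma$ is possible with quasi-polynomial, but not with polynomial, update time. Since the letters of each sample word can be renamed independently, Theorem 10 also applies over an arbitrary alphabet whenever each word contains at most two distinct letters.

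Two parts of the question in [6] remain open. The first is whether Theorem 10 can be improved to polynomial time. Proposition 18 does not exclude this, as its proof depends on convergence.

The second concerns words with three or more letters. For a word of type A, we choose the cuts so that the side letter is distributed exactly like a combination of core variables. In general, this cannot be done for two side letters at once. An extension of our approach would therefore need a new form of Lemma 14, as well as a version of Theorem 6 for patterns with more than two variables.
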